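\documentclass[11pt, leqno]{article}
\usepackage{times, amsfonts, amsmath, amssymb, latexsym}

\def\Ex{{\rm I\!E}}
\def\Pr{{\rm I\!P}}
\def\eps{\epsilon}
\def\NN{{\cal N}}
\def\pen{{\rm pen}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{Estimating step functions with the scan and the average likelihood
ratio: optimality signal by signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a step function with an unknown number $k$ of
pieces from $n$ observations with white Gaussian noise of known variance.
Our benchmark is an oracle that knows the heights of the signal exactly and
the lengths of its pieces up to a small relative error. We give a variational
formula for the minimax risk of this oracle, and we show that a single
estimator, which averages likelihood ratios over all segmentations, matches
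the oracle at every step function. Both results are non-asymptotic. They hold
up to factors $1\pm\eps$ in the risk and in the noise level, and up to a
remainder that is $O(k\log\log(16n/k))$ for fixed $\eps$. No estimator has a
remainder of smaller order in the worst case. Maximizing the likelihood ratio
is not as good as averaging it: for every penalty that charges each jump and
depends regularly on the segment lengths, the risk of the penalized scan
exceeds that of the oracle by order $\log n$ at some signal with at most two
jumps.
\end{abstract}

\noindent\textbf{Keywords and phrases.} Average likelihood ratio, scan
statistic, change-points, local minimax risk, oracle inequality.

\noindent\textbf{AMS 2000 subject classification.} 62G08, 62C20

\section{Introduction and overview of results} \label{intro}

A signal whose location is unknown can be sought by maximizing the likelihood
ratio over all locations, which gives the scan, or by averaging it, which
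gives the average likelihood ratio (ALR). Chan and Walther~(2013) compared
the two for detecting one interval with an elevated mean. They found that a
suitably thinned ALR is optimal on all scales, and that the scan becomes
optimal too once its critical values depend on the scale, as in D\"{u}mbgen
and Spokoiny~(2001). They left open how well the two methods recover a
signal. We take up this question for arbitrary step functions. How much of a
given step function can be recovered, is there one procedure that always
recovers that much, and does it matter whether one averages or maximizes?

The existing optimality theory concerns worst cases. Over all signals with
$k\geq 3$ pieces the minimax squared error has order $k\log(en/k)$, and
penalized least squares attains this order, see Birg\'{e} and Massart~(2001),
Lebarbier~(2005) and Gao, Han and Zhang~(2020). Frick, Munk and
Sieling~(2014), Verzelen, Fromont, Lerasle and Reynaud-Bouret~(2023) and Jang
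and Walther~(2024) detect a jump when its energy exceeds a multiple of
$\log(n/r)$, where $r$ is a distance between jumps, and the last paper
obtains the best worst-case multiple. These results do not determine the
difficulty of a particular signal, because jumps can help to reveal each
other.

In Section~\ref{benchmark} we determine this difficulty for squared error
loss in white Gaussian noise. We assign a cost to each subset of the
change-points of $f$, select the subset that best trades cost against fit,
and call the squared error of this fit the {\sl hidden energy} of $f$.
Theorem~\ref{formula} states that the hidden energy is the minimax risk of an
oracle that knows $f$ up to a small distortion of its segment lengths.

In Section~\ref{alr} we show that an ALR, which is told nothing about $f$,
performs as well as this oracle at every step function. There is no condition
on the number, the spacing or the sizes of the jumps. Both results allow for
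factors $1\pm\eps$ in the risk and in the noise level, and for a remainder of
order at most $k\log\log(16n/k)$. Thus the leading constant is sharp whenever
the hidden energy dominates the remainder and is stable under small changes
of the noise level. We also show that the worst-case order of the remainder
cannot be improved by any estimator.

Section~\ref{scan} shows that a scale-dependent calibration no longer suffices
for the scan. For every penalty in a class that includes the usual ones,
there is a signal with at most two jumps at which the oracle has bounded
risk, the ALR has risk $O(\log\log n)$, and the scan has risk of order at
least $\log n$. Section~\ref{conclusion} concludes, and the proofs are in
Section~\ref{proofs}.

Several ingredients are known. Averages over segmentations go back to
Yao~(1984) and Barry and Hartigan~(1993). George~(1986) and Leung and
Barron~(2006) applied Stein's identity to mixtures of estimators. Our
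benchmark is modeled on compound decision theory, see Jiang and Zhang~(2009),
and our formula resembles the index of resolvability of Barron and
Cover~(1991). The lower bound differentiates a mutual information, following
Guo, Shamai and Verd\'{u}~(2005) and Niles-Weed and Zadik~(2020). Recovery in
stages that is governed by a variational formula was found for planted
subgraphs by Lee, Pernice, Rajaraman and Zadik~(2025).

We write $c,C$ for positive constants and $C_\eta$ for a constant that
depends on $\eta$. They never depend on $n$ or on the signal, and they may
change from line to line.

\section{The difficulty of an individual signal} \label{benchmark}

The data are
$$
Y_i\ =\ f_i+Z_i,\qquad i=1,\ldots,n,
$$
with independent $N(0,1)$ errors $Z_i$, and the loss is the squared Euclidean
distance. A {\sl segmentation} is a set $\sigma\subset\{1,\ldots,n-1\}$. It
cuts $\{1,\ldots,n\}$ after each of its points, which results in
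$k(\sigma)=\#\sigma+1$ segments with lengths $\ell_1,\ldots,\ell_{k(\sigma)}$.
Let $P_\sigma$ be the projection that replaces a vector by its mean on each
segment, and put
$$
\nu(\sigma):=\frac{n}{\prod_j\ell_j},\qquad
W(\sigma):=\sum_{j<k(\sigma)}\Bigl|\log\frac{\ell_{j+1}}{\ell_j}\Bigr|,\qquad
D(\sigma):=k(\sigma)\log\Bigl(e+\frac{W(\sigma)}{k(\sigma)}\Bigr).
$$
The change-points of $f$ form the segmentation $\tau:=\{i:f_i\neq f_{i+1}\}$,
whose segments we call {\sl pieces}. We write $k=k(\tau)$ and $D=D(\tau)$.
The quantity $D$ will be our remainder. Since
$W(\tau)\leq2\sum_j\log\ell_j\leq 2k\log(n/k)$,
$$
k\ \leq\ D\ \leq\ k\log\bigl(e+2\log(n/k)\bigr),
$$
and $D=O(k)$ if neighboring pieces have comparable lengths.

For $0<\eta\leq1/2$ let $\NN_\eta(f)$ be the set of step functions on
$\{1,\ldots,n\}$ that have the same sequence of heights as $f$ and whose
lengths satisfy $|\ell_j'-\ell_j|\leq\eta\ell_j$. The risk of the oracle is
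$$
R_\eta(f)\ :=\ \inf_{\tilde f}\ \max_{f'\in\NN_\eta(f)}
\Ex_{f'}\|\tilde f-f'\|^2,
$$
where the estimator $\tilde f$ may depend on $f$. We write $R_\eta(f,v)$ for
the same quantity when the errors have standard deviation $v$.

Now take $S\subset\tau$. For $s\in S$ let $\Delta_s$ be the jump of $P_Sf$ at
$s$, and let $r_s$ be the length of the shorter of the two segments of $S$
that meet at $s$. Define
$$
\delta_s:=\max\bigl\{1,\min(r_s,\Delta_s^{-2})\bigr\},\qquad
U_f(S):=-2\log\Bigl(\nu(S)\prod_{s\in S}\delta_s\Bigr).
$$
Here $\delta_s$ is roughly the distance by which the jump can be moved
without being noticed. So $U_f(S)/2$ is roughly the logarithm of the number
of distinguishable ways to place the jumps of $P_Sf$ when its segment lengths
are known approximately. For $t>0$ set
\begin{equation} \label{psi}
\Psi_f(t)\ :=\ \min_{S\subset\tau}\ \bigl\{t\,\|f-P_Sf\|^2+U_f(S)\bigr\}.
\end{equation}
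The {\sl hidden energy} $H_f(t)$ is the smallest value of $\|f-P_Sf\|^2$
among the minimizers. It is the right derivative of the nondecreasing concave
function $\Psi_f$. Hence $H_f$ is nonincreasing, and
\begin{equation} \label{slope}
(t-s)H_f(t)\ \leq\ \Psi_f(t)-\Psi_f(s)\ \leq\ (t-s)H_f(s)\qquad
\mbox{for }s<t.
\end{equation}

\begin{Theorem} \label{formula}
Let $0<\eps\leq1/2$ and $0<\eta\leq\eps^2/50$. For every $n$ and every $f$,
$$
(1-\eps)H_f(1+\eps)-C_\eta D\ \leq\ R_\eta(f)\ \leq\
(1+\eps)H_f(1-\eps)+C_\eta D.
$$
\end{Theorem}

As a first illustration let $f=\mu{\bf 1}_I$, where $I$ is an interval of
$|I|=o(n)$ points in the middle third of the data, and let
$\mu^2|I|=K\log(n/|I|)$ with $K>0$ fixed. Then
$U_f(\tau)=(2+o(1))\log(n/|I|)$ and $U_f(\emptyset)=0$. Each $S\neq\tau$ has
$U_f(S)\geq-C$ and leaves an error $(1+o(1))\mu^2|I|$. So eventually nothing
is hidden if $K>2$, while asymptotically all of the energy is hidden if
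$K<2$. This is the detection threshold of Chan and Walther~(2013).

Next let $f$ consist of two spikes of one point each, which lie in the middle
third at distance $n^\kappa$, $0<\kappa<1$. Let their squared heights be
$K_1\log n\geq K_2\log n$. Then $H_f(1)/\log n$ tends to
$$
K_1+K_2,\quad K_2,\quad\mbox{or}\quad 0
$$
according as $K_1+K_2$, $K_2+2$, or $2+2\kappa$ is the strictly smallest of
these three numbers. In the three cases no spike, only the larger spike, or
both spikes can be recovered. If $K_1=K_2=3/2$ and $\kappa<1/2$, then both
can be recovered although neither would be detectable on its own.

\section{The average likelihood ratio for step functions} \label{alr}

The likelihood ratio statistic for a given segmentation is
$\exp(\|P_\sigma Y\|^2/2)$. We define the ALR and the associated estimator by
$$
A(Y):=\sum_\sigma w(\sigma)\,e^{\|P_\sigma Y\|^2/2},\qquad
p_\sigma:=\frac{w(\sigma)\,e^{\|P_\sigma Y\|^2/2}}{A(Y)},\qquad
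\hat f:=\sum_\sigma p_\sigma P_\sigma Y.
$$
The weights may be any numbers that satisfy
\begin{equation} \label{weights}
\nu(\sigma)\,e^{-a'D(\sigma)}\ \leq\ w(\sigma)\ \leq\
\nu(\sigma)\,e^{-aD(\sigma)}.
\end{equation}
Here $a$ is an absolute constant that is fixed in Section~\ref{proofs}, and
$a'\geq a$ is a fixed number on which our constants may depend. The factor
$\nu$ gives about the same weight to every dyadic range of each segment
length. It plays the role of the thinned grids in the condensed ALR of Chan
and Walther~(2013). Let $d(s,\sigma)$ denote the distance from $s$ to
$\sigma\cup\{0,n\}$.

\begin{Theorem} \label{ALR}
Let $0<\eps\leq1/2$ and $0<\eta\leq\eps^2/50$. The estimator $\hat f$ does
not depend on $\eps$ or $\eta$, and for every $n$ and every $f$ it has the
following properties.
\begin{enumerate}
\item It attains the upper bound of Theorem~\ref{formula}:
$$
\max_{f'\in\NN_\eta(f)}\Ex_{f'}\|\hat f-f'\|^2\ \leq\
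(1+\eps)H_f(1-\eps)+C_\eta D.
$$
\item It matches an oracle whose data are slightly noisier:
$$
\Ex_f\|\hat f-f\|^2\ \leq\ (1+\eps)R_\eps(f,1+\eps)+C_\eps D.
$$
\item If $\hat\sigma$ is drawn with the probabilities $p_\sigma$, and if
$\Delta_s,r_s$ refer to $S=\tau$, then
$$
\Ex_f\Bigl[k(\hat\sigma)+\frac14\sum_{s\in\tau}\Delta_s^2
\min\bigl(d(s,\hat\sigma),r_s\bigr)\Bigr]\ \leq\
(1+\eps)H_f(1-\eps)+C_\eps D.
$$
\end{enumerate}
\end{Theorem}

Part~3 bears on the localization question of Chan and Walther~(2013). In the
first illustration with any $K>2$, the segmentation $\hat\sigma$ has
$O_p(\log\log(n/|I|))$ points, and it comes within
$O_p(\mu^{-2}\log\log(n/|I|))$ of both endpoints of $I$. For sufficiently
large $K$, other procedures are known to attain $O_p(\mu^{-2})$, see Verzelen
et al.~(2023).

The remainder in part~2 has the best possible worst-case order:

\begin{Theorem} \label{price}
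There are absolute constants $c,C>0$ with the following property. If $k\geq2$
and $n\geq Ck$, then for every estimator $\tilde f$ there is a signal $f$
with at most $k$ pieces such that
$$
R_{1/2}(f,2)\leq Ck\qquad\mbox{and}\qquad
\Ex_f\|\tilde f-f\|^2\geq c\,k\log\log(n/k).
$$
\end{Theorem}

The ALR has $2^{n-1}$ terms, but the weights can be chosen so that it is
computable. Put $x_\lambda:=k(\sigma)\log\lambda+W(\sigma)/\lambda$ and
$$
w(\sigma):=\nu(\sigma)\sum_\lambda e^{-(2a+1)x_\lambda},\qquad
\lambda\in\{2,4,8,\ldots\},\ \ \lambda\leq4+4\log n.
$$
We have $x_\lambda\geq\max(D(\sigma)/2,\log\lambda)$ for all $\lambda$, and
$x_\lambda\leq3D(\sigma)$ for the smallest $\lambda\geq W(\sigma)/k(\sigma)$.
So (\ref{weights}) holds with $a'=6a+3$. For each $\lambda$ only neighboring
segments interact, through a power of $\min(\ell/\ell',\ell'/\ell)$, and this
kernel can be applied with cumulative sums. A forward-backward recursion over
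the pairs (endpoint, last length) therefore yields $\hat f$ in
$O(n^2\log\log n)$ arithmetic operations.

\section{Comparison with the penalized scan} \label{scan}

The counterpart of the scan is the penalized least squares estimator
$$
\tilde f:=P_{\tilde\sigma}Y,\qquad\mbox{where }\tilde\sigma
\mbox{ maximizes }\ \|P_\sigma Y\|^2-\pen(\sigma).
$$
For $L\geq1$ we call a penalty {\sl $L$-regular} if
\begin{enumerate}
\item[(a)] $\pen(\emptyset)=0$ and $\pen(\sigma)\geq\#\sigma/L$;
\item[(b)] $|\pen(\sigma)-\pen(\sigma')|\leq Lk(\sigma)$ whenever
$k(\sigma)=k(\sigma')$ and corresponding lengths differ by at most a
factor~2.
\end{enumerate}
Condition (b) says that the penalty is essentially a function of the scales
of the segments. That function is arbitrary and may depend on $n$. After
subtracting $\pen(\emptyset)$, the class contains the Schwarz criterion and
the penalties of Lebarbier~(2005), Zhang and Siegmund~(2007) and Verzelen et
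al.~(2023), with $L$ not depending on $n$ for large $n$.

\begin{Theorem} \label{scanfails}
For each $L\geq1$ there are $c_L>0$ and $n_L$ with the following property. If
$n\geq n_L$ and the penalty is $L$-regular, then there is a signal $f$ with
at most two jumps such that
$$
R_{1/2}(f,2)\leq C,\qquad \Ex_f\|\hat f-f\|^2\leq C\log\log n,\qquad
\Ex_f\|\tilde f-f\|^2\geq c_L\log n.
$$
\end{Theorem}

Here is the heuristic reason. A single jump near the center must be cheap, as
otherwise weak jumps are missed. A segment of one point must cost about
$2\log n$, as otherwise the scan fits the largest noise variable. So the scan
overlooks a moderate spike next to a very large jump, although that jump
shows exactly where to look. The ALR does not face this conflict. A very
large jump removes from the sum all segmentations that misplace it, and among
the remaining ones the spike costs only a power of $\log n$ in weight.

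\section{Conclusion} \label{conclusion}

Up to the stated tolerances, the local minimax risk of a step function is its
hidden energy, and one ALR attains this risk at all step functions
simultaneously. The scan does not do so with any regular penalty. For
detecting one interval, averaging and a scale-dependent calibration are two
routes to the same threshold. For estimating a signal with two jumps they are
no longer equivalent.

Our results assume Gaussian errors with known variance. They do not describe
the risk inside the narrow windows where $H_f$ jumps, and they give no
familywise guarantee for individual change-points. Theorem~\ref{scanfails}
does not cover penalties that favor particular positions. We have not
optimized $a$ or studied the finite sample performance numerically. It is an
open problem whether the sum over segmentations can be condensed to almost
linear size while preserving Theorem~\ref{ALR}.

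\section{Proofs} \label{proofs}

Write $e_\sigma:=f-P_\sigma f$, $b_\sigma:=\|e_\sigma\|^2$ and
$Z(I):=|I|^{-1/2}\sum_{i\in I}Z_i$. A subscript $I$ on a norm or an inner
product restricts it to $I$, and $\bar f_I$ is the mean of $f$ on $I$. Unless
stated otherwise, $0<\eta\leq1/20$. Lemmas~\ref{count}--\ref{noiseless}
evaluate the ALR on noiseless data, and Lemmas~\ref{noise} and~\ref{logALR}
show that the noise changes little.

The {\sl type} of $\sigma$ is the sequence of the integers
$j_i:=\lfloor\log_2\ell_i\rfloor$.

\begin{Lemma} \label{count}
There is an absolute constant $a_0$ such that
\begin{equation} \label{types}
\sum_{\rm types}\ \max_{\sigma\ {\rm of\ that\ type}}e^{-a_0D(\sigma)}\ \leq\ 1.
\end{equation}
Put $a_1:=a_0+\log4$. For every segmentation $S$ and all numbers
$\rho_s\geq1$, $s\in S$,
\begin{equation} \label{hit}
\sum_{\sigma:\ d(s,\sigma)<\rho_s\ {\rm for\ all}\ s\in S}
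\nu(\sigma)e^{-a_1D(\sigma)}\ \leq\ 12^{\#S}\,\nu(S)\prod_{s\in S}\rho_s.
\end{equation}
\end{Lemma}

{\bf Proof of Lemma~\ref{count}:} A type is determined by the differences
$j_{i+1}-j_i$, because $n/2<\sum_i2^{j_i}\leq n$. If $k(\sigma)=m$ and
$D(\sigma)\leq um$ for an integer $u\geq1$, then
$\sum_i|j_{i+1}-j_i|\leq W(\sigma)/\log2+m\leq2me^u$. Counting the lattice
points of an $\ell_1$-ball shows that there are at most
$(Ce^u)^m\leq e^{Cum}$ such types. For the smallest admissible $u$ we have
$D(\sigma)\geq um/2$. So the sum in (\ref{types}) is at most
$\sum_{m,u\geq1}e^{(C-a_0/2)um}$, which is at most 1 for large $a_0$.

Next we show that every segmentation $X$ satisfies
\begin{equation} \label{refine}
\sum_{\sigma\supset X}\nu(\sigma)e^{-a_1D(\sigma)}\ \leq\ \nu(X).
\end{equation}
Fix the type of $\sigma$, with $m$ segments, and fix which of its points form
$X$. The latter can be done in at most $2^m$ ways. Consider a segment of $X$
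of length $\ell$ that is split into $q$ parts. A part with the largest $j_i$
has length at least $\ell/(2q)$, and this length is determined by the others.
Each other part has $2^{j_i}$ possible lengths, all at least $2^{j_i}$. So the
product of the reciprocal lengths, summed over the splits, is at most
$2q/\ell\leq2^q/\ell$. The $\nu$-mass of the type is thus at most $4^m\nu(X)$,
and (\ref{refine}) follows from (\ref{types}) and $D(\sigma)\geq m$.

We prove (\ref{hit}) by induction on $\#S$. The case $S=\emptyset$ is contained
in (\ref{refine}). Suppose that $\rho_s>r_s/4$ for some $s$, with adjacent
lengths $\ell,\ell'$. Deleting $s$ can only enlarge the left side, and it
multiplies $\nu(S)\prod\rho_s$ by $\ell\ell'/((\ell+\ell')\rho_s)\leq4$. So we
may assume that $\rho_s\leq r_s/4$ for all $s$. Then $\sigma$ contains
distinct points $x_s$ with $|x_s-s|<\rho_s$. There are at most
$\prod_s3\rho_s$ possible sets $X=\{x_s\}$. The segments of $X$ are at least
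half as long as those of $S$, so $\nu(X)\leq4^{\#S}\nu(S)$. Now apply
(\ref{refine}). \hfill $\Box$

\begin{Lemma} \label{jumps}
If $g$ is constant on the segments of $S$, with jumps $\Delta_s$, and $h$ is
constant on the segments of $\sigma$, then
$\sum_{s\in S}\Delta_s^2\min(d(s,\sigma),r_s)\leq4\|g-h\|^2$.
\end{Lemma}

{\bf Proof of Lemma~\ref{jumps}:} Let $q:=\min(d(s,\sigma),r_s)$. The vector
$h$ is constant on $(s-q,s+q]$, and $g$ is constant on each half of this
interval. So the interval contributes at least $q\Delta_s^2/2$ to
$\|g-h\|^2$. No index lies in more than two of these intervals.
\hfill $\Box$

\begin{Lemma} \label{noiseless}
For $1/4\leq t\leq1$,
\begin{align}
\log\sum_\sigma\nu(\sigma)e^{-a_1D(\sigma)-tb_\sigma/2}
&\ \leq\ -\tfrac12\Psi_f\bigl((1-2\eta)t\bigr)+C_\eta k, \label{detup}\\
\log\sum_\sigma w(\sigma)e^{-b_\sigma/2}
&\ \geq\ -\tfrac12\Psi_f(1+\eta)-C_\eta D. \label{detlow}
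\end{align}
\end{Lemma}

{\bf Proof of Lemma~\ref{noiseless}:} For (\ref{detup}) we associate a set
$S\subset\tau$ with each $\sigma$. The {\sl core} $I^\circ$ of a segment $I$ of
$\sigma$ is the union of the pieces that are contained in $I$. A piece that
lies in no segment of $\sigma$ is called {\sl cut}. The nonempty cores and
the cut pieces partition $\{1,\ldots,n\}$. If $I^\circ\neq\emptyset$, then
$I\setminus I^\circ$ consists of at most two intervals, each inside a cut
piece adjacent to $I^\circ$. Let $J$ be the longer one. If
$|I^\circ|<\eta|J|$, then we merge $I^\circ$ with the cut piece that contains
$J$, and otherwise we keep $I^\circ$ as a segment. Let $S$ be the resulting
segmentation.

Approximate $f$ by $\bar f_I$ on a kept core $I^\circ$, and by the height $h$
of the cut piece on every other segment of $S$. There is no error on cut
pieces, and on a merged core
$$
\|f-h\|_{I^\circ}\ \leq\ \|f-\bar f_I\|_{I^\circ}
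+\sqrt\eta\,\|f-\bar f_I\|_J\ \leq\ \sqrt{1+\eta}\,\|f-\bar f_I\|_I.
$$
Further, both endpoints of a segment $K$ of $S$ lie within $|K|/\eta$ of
$\sigma\cup\{0,n\}$, since $K$ is either a kept core or contains a point of
$\sigma$. Therefore
\begin{equation} \label{skeleton}
b_S\leq(1+\eta)b_\sigma\qquad\mbox{and}\qquad
d(s,\sigma)\leq r_s/\eta\ \mbox{ for all }s\in S.
\end{equation}
In particular $\|P_Sf-P_\sigma f\|^2\leq6b_\sigma$, so Lemma~\ref{jumps} and
(\ref{skeleton}) give $\sum_s\Delta_s^2d(s,\sigma)\leq24b_\sigma/\eta$. Put
$q_s:=\lfloor d(s,\sigma)/\delta_s\rfloor+1$. As
$1/\delta_s\leq1/r_s+\Delta_s^2$, we get
$\sum_sq_s\leq(2k+24b_\sigma)/\eta$. Splitting $b_\sigma$ into
$(1-\eta)b_\sigma$ and $\eta b_\sigma$ yields
$$
\frac{tb_\sigma}2\ \geq\ \frac{(1-2\eta)tb_S}2
+\frac{\eta^2}{200}\sum_{s\in S}q_s-k.
$$
We group the segmentations $\sigma$ according to $S$ and $(q_s)$ and apply
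(\ref{hit}) with $\rho_s=q_s\delta_s$. This bounds the sum in (\ref{detup}) by
$$
e^k\sum_{S\subset\tau}e^{-(1-2\eta)tb_S/2-U_f(S)/2}
\Bigl(12\sum_{q\geq1}qe^{-\eta^2q/200}\Bigr)^{\#S}.
$$
There are fewer than $2^k$ sets $S$, and (\ref{detup}) follows.

For (\ref{detlow}) let $S$ attain $\Psi_f(1+\eta)$ and put $g:=P_Sf$. Let $B$
be the set of segmentations that are obtained by moving each $s\in S$ to the
right by an integer $u_s$ with $0\leq u_s<\delta_s/4$. Then
$\#B\geq\prod_s(\delta_s/4)$, and no length changes by more than a quarter.
Hence $\sum_{\sigma\in B}\nu(\sigma)\geq C^{-k}e^{-U_f(S)/2}$. Let $g_\sigma$
have the heights of $g$ on the segments of $\sigma\in B$. Since $u_s\geq1$
implies $\delta_s\leq\Delta_s^{-2}$,
\begin{equation} \label{shift}
\|g_\sigma-g\|^2\ =\ \sum_su_s\Delta_s^2\ \leq\ k/4,
\end{equation}
and so $b_\sigma\leq\|f-g_\sigma\|^2\leq(1+\eta)b_S+k/\eta$.

It remains to bound $D(\sigma)$. A segment of $S$ that consists of $q$ pieces
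is between 1 and $q$ times as long as its longest piece. The triangle
inequality therefore gives $W(S)\leq W(\tau)+2k$, and thus
$W(\sigma)\leq W(\tau)+3k$. The function $x\mapsto x\log(e+W/x)$ is
increasing, so $D(\sigma)\leq2D$. Restricting the sum in (\ref{detlow}) to $B$
and using (\ref{weights}) completes the proof. \hfill $\Box$
\bigskip

The variables $\exp(\|P_\sigma Z\|^2/2)$ have infinite mean. Part~2 of the
next lemma deals with this by adapting the truncation argument that Chan and
Walther~(2013) used for the null distribution of the ALR.

\begin{Lemma} \label{noise}
\begin{enumerate}
\item For every $\eta>0$,\ \
$\Ex\max_\sigma\bigl(|\langle Z,e_\sigma\rangle|-\eta b_\sigma\bigr)
\leq Ck/\eta$.
\item There is an absolute constant $a_2$ such that, for all nonrandom
$v_\sigma>0$,
$$
\Ex\log\sum_\sigma v_\sigma e^{\|P_\sigma Z\|^2/2}\ \leq\
\log2+\log\sum_\sigma v_\sigma e^{a_2D(\sigma)}.
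$$
\end{enumerate}
\end{Lemma}

{\bf Proof of Lemma~\ref{noise}:} For part~1, let $h_1,\ldots,h_k$ be the
heights of $f$, and let a segment $I$ of $\sigma$ have $m_p$ points in the
$p$th piece. Then
$$
\langle Z,e_\sigma\rangle_I-\eta\|e_\sigma\|_I^2\ =\ \sum_p\frac{m_p}{|I|}
\Bigl(\langle Z,f-h_p\rangle_I-\frac\eta2\|f-h_p\|_I^2\Bigr).
$$
This vanishes if $I$ lies within one piece. Otherwise we bound it by the
largest bracket with $m_p>0$. The {\sl pattern} of $\sigma$ records, for each
such $I$, the run of points of $\tau$ in its interior and the maximizing index
$p$. There are at most $3^k$ systems of disjoint runs and at most $2^k$
choices of the indices, so there are at most $6^k$ patterns.

Fix a pattern and split the brackets along the pieces. Each term has the form
$\gamma\sum_{i\in G}Z_i-\eta\gamma^2|G|/2$, where $\gamma$ is determined by the
pattern and $G$ is an initial or a final stretch of a piece. Each piece
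contributes at most one term of each kind. Let $M$ be the maximum of such a
term over all stretches $G$ of its kind, including the empty one. Doob's
inequality for the exponential martingale gives
\begin{equation} \label{doob}
\Pr(\eta M>x)\leq e^{-x},
\end{equation}
so $\Ex e^{\eta M/2}\leq2$. The maxima over initial stretches are independent,
and so are those over final stretches. By the Cauchy--Schwarz inequality
their total $M^*$ satisfies $\Ex e^{\eta M^*/4}\leq2^k$. Summing over the
patterns and over the two signs of $Z$, we obtain
$$
\Ex\exp\Bigl(\frac\eta4\max_\sigma
\bigl(|\langle Z,e_\sigma\rangle|-\eta b_\sigma\bigr)\Bigr)\ \leq\ 2\cdot12^k.
$$
Part~1 follows from Jensen's inequality.

For part~2, let $\sigma$ have the segments $I_1,\ldots,I_m$. Let $Q_i$ be the
leftmost dyadic interval of length $\max(1,2^{j_i-1})$ in $I_i$, so that
$|Q_i|\geq|I_i|/4$, and put $\chi_\sigma:=\sum_iZ(Q_i)^2$. For a given type
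there are at most 4 choices of $Q_1$, and at most
$4+4|Q_i|/|Q_{i+1}|\leq8\cdot2^{|j_{i+1}-j_i|}$ choices of $Q_{i+1}$ given
$Q_i$. So the number of sequences $(Q_i)$ that arise from a type is at most
$16^me^{W(\sigma)}$, for every $\sigma$ of that type. Since
$\Ex e^{\chi_\sigma/4}=2^{m/2}$, it follows from (\ref{types}) that
$$
\xi:=\max_\sigma\bigl(\chi_\sigma/4-W(\sigma)-(a_0+4)D(\sigma)\bigr)_+
\qquad\mbox{satisfies}\qquad \Ex e^\xi\leq2.
$$
Put $\lambda_\sigma:=e+W(\sigma)/m$. Both $W(\sigma)$ and $D(\sigma)$ are at
most $m\lambda_\sigma$, so $\chi_\sigma/(2\lambda_\sigma)\leq Cm+\xi$. Hence
$$
e^{\|P_\sigma Z\|^2/2}\ \leq\ e^{\xi+Cm}\,X_\sigma,\qquad
X_\sigma:=\prod_{i=1}^m\exp\Bigl(\frac{Z(I_i)^2}2
-\frac{Z(Q_i)^2}{2\lambda_\sigma}\Bigr).
$$
Now $Z(Q_i)$ is the sum of $(|Q_i|/|I_i|)^{1/2}Z(I_i)$ and an independent
variable. Integrating first over $Z(I_i)$ shows that the $i$th factor has mean
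$(\lambda_\sigma|I_i|/|Q_i|)^{1/2}$. The factors are independent, so
$\Ex X_\sigma\leq2^me^{D(\sigma)/2}$. The claim follows from Jensen's
inequality, $\Ex\xi\leq\log2$ and $m\leq D(\sigma)$. \hfill $\Box$
\bigskip

We now fix $a:=a_1+a_2+1$ in (\ref{weights}). Write
$L_f(y):=\exp(\langle y,f\rangle-\|f\|^2/2)$. If $Y=f+Z$, then
$$
T_\sigma\ :=\ \tfrac12\|P_\sigma Y\|^2-\log L_f(Y)\ =\
\tfrac12\|P_\sigma Z\|^2-\langle Z,e_\sigma\rangle-\tfrac12b_\sigma,
$$
and $A(Y)/L_f(Y)=\sum_\sigma w(\sigma)e^{T_\sigma}$.

\begin{Lemma} \label{logALR}
For $0\leq\theta\leq1/2$,
\begin{align}
\Ex\log\sum_\sigma w(\sigma)e^{T_\sigma}
&\ \geq\ -\tfrac12\Psi_f(1+\eta)-C_\eta D, \label{low}\\
\Ex\log\sum_\sigma w(\sigma)e^{T_\sigma+\theta b_\sigma/2+k(\sigma)}
&\ \leq\ -\tfrac12\Psi_f(1-\theta-4\eta)+C_\eta k. \label{up}
\end{align}
\end{Lemma}

{\bf Proof of Lemma~\ref{logALR}:} The logarithm in (\ref{low}) is a convex
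function of $Z$. So its mean is at least its value at $Z=0$, and
(\ref{detlow}) applies. For (\ref{up}), part~1 of Lemma~\ref{noise} lets us
replace $-\langle Z,e_\sigma\rangle$ by $\eta b_\sigma$ at a cost of
$Ck/\eta$. Part~2 then replaces $\|P_\sigma Z\|^2/2$ by $a_2D(\sigma)$. As
$w(\sigma)e^{k(\sigma)+a_2D(\sigma)}\leq\nu(\sigma)e^{-a_1D(\sigma)}$, we can
apply (\ref{detup}) with $t=1-\theta-2\eta$. \hfill $\Box$

\begin{Lemma} \label{stable}
\begin{enumerate}
\item If $1/2\leq u\leq2$ and $t>0$, then
$|\Psi_{uf}(t)-\Psi_f(u^2t)|\leq Ck$.
\item If $f'\in\NN_\eta(f)$ has the change-points $\tau'$, then
$D(\tau')\leq2D$ and $\nu(\tau')\geq2^{-k}\nu(\tau)$. Further,
$\Psi_{f'}(t)\geq\Psi_f((1-3\eta)t)-C_\eta k$ for $t\geq1/2$.
\end{enumerate}
\end{Lemma}

{\bf Proof of Lemma~\ref{stable}:} Part~1 holds because the scaling changes
each $\delta_s$ by at most a factor~4. The first two claims of part~2 follow
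from $|\ell_j'-\ell_j|\leq\eta\ell_j$, which implies $W(\tau')\leq W(\tau)+k$.

Let $S\subset\tau$, let $S'$ be the corresponding subset of $\tau'$, and mark
the quantities that belong to $f'$ and $S'$ with a prime. Then
$b_{S'}'\geq(1-\eta)b_S$. For corresponding segments $K$ and $K'$,
$$
(\bar f'_{K'}-\bar f_K)^2\ \leq\ \|f'-\bar f_K\|_{K'}^2/|K'|\ \leq\
2\|e_S\|_K^2/|K|.
$$
Let $\beta_s$ be the sum of $\|e_S\|_K^2$ over the two segments that meet at
$s$, so $\sum_s\beta_s\leq2b_S$. Then
$\Delta_s^2\leq2\Delta_s'^2+8\beta_s/r_s$. Since
$1/\delta_s=\min\{1,\max(1/r_s,\Delta_s^2)\}$, this gives
$\delta_s'\leq C(1+\beta_s)\delta_s$. With
$\log(1+x)\leq\eta x/4+\log(4/\eta)$ we get
$U_{f'}(S')\geq U_f(S)-\eta b_S-C_\eta k$. The last claim follows by
minimizing over $S$. \hfill $\Box$
\bigskip

{\bf Proof of Theorem~\ref{formula}:} The upper bound follows from part~1 of
Theorem~\ref{ALR}, which is proved independently below. For the lower bound
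let $F$ be uniform on $\NN:=\NN_\eta(f)$, and let ${\cal I}(t)$ be the mutual
information between $F$ and $\sqrt tF+Z$. By Guo, Shamai and
Verd\'{u}~(2005), $2{\cal I}'(t)$ equals the Bayes risk for estimating $F$ from
$\sqrt tF+Z$ under squared error. This risk is nonincreasing in $t$, so
\begin{equation} \label{immse}
R_\eta(f)\ \geq\ \frac2\eps\bigl({\cal I}(1+\eps)-{\cal I}(1)\bigr).
\end{equation}

We first bound ${\cal I}(1+\eps)$ from below. There are at least
$\eta^k\prod_j\ell_j$ integer vectors $v$ with $0\leq v_j\leq\eta\ell_j$, and
their sums take at most $n$ values. So at least $\eta^k/\nu(\tau)$ of them have
the same sum. Subtracting a fixed one of these from all of them gives
distinct admissible perturbations of the lengths. Hence
$\#\NN\geq\eta^k/\nu(\tau)$. Lemma~\ref{stable} and (\ref{weights}) now give
$1/\#\NN\leq e^{C_\eta D}w(\tau')$ for each $f'\in\NN$. Put
$u:=\sqrt{1+\eps}$. As $L_{uf'}(y)\leq\exp(\|P_{\tau'}y\|^2/2)$, the mixture
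$\bar L:=(\#\NN)^{-1}\sum_{f'}L_{uf'}$ is at most $e^{C_\eta D}A$. We apply
(\ref{up}) with $\theta=0$ to the signal $uF$, and then Lemma~\ref{stable}:
\begin{equation} \label{infolow}
\begin{split}
{\cal I}(1+\eps)\ =\ \Ex\log\frac{L_{uF}(uF+Z)}{\bar L(uF+Z)}
&\ \geq\ \tfrac12\Ex\Psi_{uF}(1-4\eta)-C_\eta D\\
&\ \geq\ \tfrac12\Psi_f\bigl((1-7\eta)(1+\eps)\bigr)-C_\eta D.
\end{split}
\end{equation}

Next we bound ${\cal I}(1)$ from above. Let $S$ attain $\Psi_f(1+3\eta)$, put
$g:=P_Sf$, and define $g_\sigma$ as in (\ref{shift}). Let ${\cal G}$ be the set
of segmentations with $k(S)$ segments, each at most twice as long as the
corresponding segment of $S$. The longest segment of $S$ has length at least
$n/k$, and the length of its counterpart is determined by the other lengths.
So $\#{\cal G}\leq2^kk/\nu(S)$. Let $Q$ be the uniform mixture of the normal
laws with identity covariance and means $g_\sigma$, $\sigma\in{\cal G}$.

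For $f'\in\NN$, with $S'$ as above, we have
$\|f'-g_{S'}\|^2\leq(1+\eta)b_S$. Moving the points of $S'$ to the right by
integers $0\leq u_s<\delta_s/4$ gives a set $B'\subset{\cal G}$ with
$\#B'\geq\prod_s(\delta_s/4)$. As in (\ref{shift}), each $\sigma\in B'$
satisfies $\|g_\sigma-g_{S'}\|^2\leq k/4$, and therefore
$\|f'-g_\sigma\|^2\leq(1+3\eta)b_S+k/\eta$. By convexity, the
Kullback--Leibler divergence of the law of $f'+Z$ from $Q$ is at most
$$
\log\frac{\#{\cal G}}{\#B'}+\frac12\max_{\sigma\in B'}\|f'-g_\sigma\|^2
\ \leq\ \tfrac12\Psi_f(1+3\eta)+C_\eta k.
$$
The same bound holds for ${\cal I}(1)$, which is at most the average of these
divergences. Combining this with (\ref{immse}), (\ref{infolow}) and
(\ref{slope}), we arrive at
$$
R_\eta(f)\ \geq\ \frac{\eps-14\eta}\eps\,H_f(1+\eps)-C_\eta D,
$$
and $14\eta\leq\eps^2$. \hfill $\Box$
\bigskip

{\bf Proof of Theorem~\ref{ALR}:} We start with an exact formula for the risk.
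We have $\hat f=\nabla\log A(Y)$, and differentiating once more gives
$$
{\rm div}\,\hat f\ =\ \langle Y,\hat f\rangle+\sum_\sigma p_\sigma k(\sigma)
-\|\hat f\|^2.
$$
The map $\hat f$ is smooth, and it grows at most polynomially together with
its derivatives. So Stein's identity
$\Ex\,{\rm div}\,\hat f=\Ex\langle Z,\hat f\rangle$ applies, and it yields
$\Ex\|\hat f\|^2=\Ex\langle f,\hat f\rangle+\Ex\sum_\sigma p_\sigma k(\sigma)$.
Since $\|f\|^2-\langle f,P_\sigma Y\rangle
=b_\sigma+\langle Z,e_\sigma\rangle-\langle Z,f\rangle$, we conclude that
\begin{equation} \label{risk}
\begin{split}
\Ex\|\hat f-f\|^2&\ =\ \Ex\sum_\sigma p_\sigma
\bigl(b_\sigma+\langle Z,e_\sigma\rangle+k(\sigma)\bigr)\\
&\ \leq\ (1+\eta)\,\Ex\sum_\sigma p_\sigma\bigl(b_\sigma+k(\sigma)\bigr)
+Ck/\eta,
\end{split}
\end{equation}
where the inequality uses part~1 of Lemma~\ref{noise}.

Put $\theta:=\eps/2$. By Jensen's inequality,
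$\sum_\sigma p_\sigma(\theta b_\sigma/2+k(\sigma))$ is at most
$\log\sum_\sigma p_\sigma e^{\theta b_\sigma/2+k(\sigma)}$, which is the
difference of the logarithms in (\ref{up}) and (\ref{low}). Hence
\begin{equation} \label{post}
\Ex\sum_\sigma p_\sigma\bigl(b_\sigma+k(\sigma)\bigr)\ \leq\
\frac{\Psi_f(1+\eta)-\Psi_f(1-\theta-4\eta)}\theta+C_\eta D.
\end{equation}
We apply (\ref{risk}) and (\ref{post}) to $f'\in\NN_\eta(f)$ in place of $f$.
Since also $f\in\NN_{2\eta}(f')$, Lemma~\ref{stable} and (\ref{slope}) give
\begin{equation*}
\begin{split}
\Psi_{f'}(1+\eta)-\Psi_{f'}(1-\theta-4\eta)
&\ \leq\ \Psi_f(1+8\eta)-\Psi_f(1-\theta-7\eta)+C_\eta k\\
&\ \leq\ (\theta+15\eta)H_f(1-\eps)+C_\eta k.
\end{split}
\end{equation*}
Part~1 follows because $(1+\eta)(1+15\eta/\theta)\leq1+\eps$. Part~3 follows
from the same bound on (\ref{post}), with $\eta=\eps^2/50$, and from
Lemma~\ref{jumps} with $g=f$ and $h=P_\sigma f$.

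For part~2 put $u:=1/(1+\eps)$, $\eps':=\eps/10$ and $\eta:=\eps'^2/50$.
Rescaling and Theorem~\ref{formula} give
$$
R_\eps(f,1+\eps)\ \geq\ u^{-2}R_\eta(uf)\ \geq\
(1-\eps')u^{-2}H_{uf}(1+\eps')-C_\eps D.
$$
By (\ref{slope}), part~1 of Lemma~\ref{stable} and
$u^2(1+2\eps')\leq1-\eps'$,
$$
\eps'H_{uf}(1+\eps')\ \geq\ \Psi_{uf}(1+2\eps')-\Psi_{uf}(1+\eps')\ \geq\
\eps'u^2H_f(1-\eps')-Ck.
$$
Now apply part~1 with $\eps'$, and note that
$(1+\eps')/(1-\eps')\leq1+\eps$. \hfill $\Box$
\bigskip

{\bf Proof of Theorem~\ref{price}:} Split $\{1,\ldots,n\}$ into
$m:=\lfloor k/2\rfloor$ blocks of length at least $N:=\lfloor n/m\rfloor$. Put
$J:=\lfloor\log_4(N/2)\rfloor$. We have $J\geq16$ if $n/k$ is large enough. For
$j_1,\ldots,j_m\in\{1,\ldots,J\}$ let $f$ equal $iM+2^{-j_i}\sqrt{\log J}$ on
the first $4^{j_i}$ points of the $i$th block, and $iM$ on the rest of that
block. The number $M$ will be chosen large.

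Let the $j_i$ be independent and uniform. The Bayes risk is then the sum of
the Bayes risks of the blocks. After subtracting $iM$, the $J$ candidates on a
block have squared norm $\log J$, and their mutual squared distances are at
least $\log J$. The mutual information is thus at most $\frac12\log J$. By
Fano's inequality, every rule misidentifies $j_i$ with probability at least
$1-(\frac12\log J+\log2)/\log J\geq1/4$. So the Bayes risk is at least
$m(\log J)/16\geq ck\log\log(n/k)$, whatever $M$ is.

It remains to show that $R_{1/2}(f,2)\leq Cm$ for each of these signals. Let
$f'\in\NN_{1/2}(f)$, and suppose first that the blocks of $f'$ are known. Each
block contains one jump between two known levels. Estimate its position by
maximum likelihood. If the jump has size $\gamma$ and the estimate is off by
$q$ points, then the loss is $\gamma^2q$. Moreover
$2\gamma S_q-\gamma^2q/2\geq0$, where $S_q$ is a standard Gaussian random walk
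that runs from the jump toward the estimate. Thus
$\gamma^2q\leq4\max_{q'}(2\gamma S_{q'}-\gamma^2q'/4)$. By (\ref{doob}) the
right side has bounded mean for each of the two directions.

The blocks of $f'$ are found by rounding each observation to the nearest
multiple of $M$. If the rounded values do not form such blocks, we estimate
$f'$ by 0. The rounding fails with probability at most $2ne^{-cM^2}$ for large
$M$, and the loss never exceeds $Cnm^2M^2$. So the failures add at most 1 to
the risk if $M$ is large enough. \hfill $\Box$
\bigskip

{\bf Proof of Theorem~\ref{scanfails}:} Put $x:=\lfloor n/2\rfloor$ and
$h:=c_0\log n$, where $c_0=c_0(L)$ is small, and consider
$$
f^0:=0,\qquad f^1:=10\sqrt{h/n}\ {\bf 1}_{(x,n]},\qquad
f^2:=M{\bf 1}_{(x,n]}+10\sqrt h\ {\bf 1}_{\{x+1\}}.
$$
For large $M$, the last two paragraphs of the previous proof show that
$R_{1/2}(f,2)\leq C$ for these three signals. This risk is nondecreasing in the
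noise level, so part~2 of Theorem~\ref{ALR} gives the claim about $\hat f$. We
assume that $\tilde f$ has risk at most $h/10$ at both $f^1$ and $f^2$, and we
show that its risk at $f^0$ is then at least $h$.

The loss of $\tilde f$ equals $b_{\tilde\sigma}+\|P_{\tilde\sigma}Z\|^2$. By
Markov's inequality and part~1 of Lemma~\ref{noise} with $\eta=1/2$, for
large $n$ there is a realization of $Z$ such that, for both $f^1$ and $f^2$,
the loss is at most $h$ and $2|\langle Z,e_\sigma\rangle|\leq b_\sigma+h$ for
all $\sigma$. Fix this realization, and let $\sigma^1$ and $\sigma^2$ be the
two selected segmentations. They maximize $2T_\sigma-\pen(\sigma)$. We have
$2T_{\sigma^i}\leq2h$ and $2T_\sigma\geq-2b_\sigma-h$, so
\begin{equation} \label{basic}
\pen(\sigma^i)\ \leq\ \pen(\sigma)+2\|f^i-P_\sigma f^i\|^2+3h
\qquad\mbox{for all }\sigma\mbox{ and }i=1,2.
\end{equation}

We need the following deformation. Suppose that a segmentation has at most
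$n/4$ segments and a point within $n/25$ of $x$. Then this point can be moved
by up to $n/25$ in either direction while no length changes by more than a
factor~2. Indeed, for large $n$ the segments on either side have total length
at least $0.45n$. Each length $\ell$ may grow by $\ell$ or shrink by
$\lfloor\ell/2\rfloor$, which allows a total change of $0.1n$ on each side.
A segment of one point can be moved in the same way.

Taking $\sigma=\emptyset$ in (\ref{basic}) gives $\pen(\sigma^1)\leq53h$, and
hence $k(\sigma^1)\leq CLh$ by (a). By Lemma~\ref{jumps}, $\sigma^1$ has a point
within $n/25$ of $x$. We move this point to $x$. By (b), the resulting
segmentation $\sigma$ has $\pen(\sigma)\leq CL^2h$, and it satisfies
$\|f^2-P_\sigma f^2\|^2\leq100h$. So (\ref{basic}) and (a) give
$\pen(\sigma^2)\leq CL^2h$ and $k(\sigma^2)\leq CL^3h$. By Lemma~\ref{jumps},
$\sigma^2$ contains both $x$ and $x+1$.

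Deforming $\sigma^2$, we obtain for each $y$ with $|y-x|\leq n/25$ a nonrandom
segmentation that has $\{y+1\}$ as a segment and whose penalty is at most
$CL^4h$. The penalty is nonnegative, so for large $n$
$$
\Ex_{f^0}\|\tilde f\|^2\ \geq\ \Ex\max_{|y-x|\leq n/25}Z_{y+1}^2-CL^4h
\ \geq\ \log n-CL^4h.
$$
This is at least $h$ if $c_0\leq1/(1+CL^4)$. \hfill $\Box$

\subsection*{References}

\begin{description}
\item[] Barron, A.R. and Cover, T.M. (1991). Minimum complexity density
estimation. {\sl IEEE Trans. Inform. Th. \textbf{37}}, 1034--1054.
\item[] Barry, D. and Hartigan, J.A. (1993). A Bayesian analysis for change
point problems. {\sl J. Amer. Statist. Assoc. \textbf{88}}, 309--319.
\item[] Birg\'{e}, L. and Massart, P. (2001). Gaussian model selection.
{\sl J. Eur. Math. Soc. \textbf{3}}, 203--268.
\item[] Chan, H.P. and Walther, G. (2013). Detection with the scan and the
average likelihood ratio. {\sl Statistica Sinica \textbf{23}}, 409--428.
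arXiv:1107.4344.
\item[] D\"{u}mbgen, L. and Spokoiny, V.G. (2001). Multiscale testing of
qualitative hypotheses. {\sl Ann. Statist. \textbf{29}}, 124--152.
\item[] Frick, K., Munk, A., and Sieling, H. (2014). Multiscale change point
inference. {\sl J. Roy. Statist. Soc. B \textbf{76}}, 495--580.
\item[] Gao, C., Han, F., and Zhang, C.-H. (2020). On estimation of isotonic
piecewise constant signals. {\sl Ann. Statist. \textbf{48}}, 629--654.
\item[] George, E.I. (1986). Minimax multiple shrinkage estimation.
{\sl Ann. Statist. \textbf{14}}, 188--205.
\item[] Guo, D., Shamai, S., and Verd\'{u}, S. (2005). Mutual information and
minimum mean-square error in Gaussian channels.
{\sl IEEE Trans. Inform. Th. \textbf{51}}, 1261--1282.
\item[] Jang, J. and Walther, G. (2024). Fast and optimal changepoint
detection and localization using Bonferroni triplets. arXiv:2410.14866.
\item[] Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood
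empirical Bayes estimation of normal means. {\sl Ann. Statist. \textbf{37}},
1647--1684.
\item[] Lebarbier, E. (2005). Detecting multiple change-points in the mean of
Gaussian process by model selection. {\sl Signal Processing \textbf{85}},
717--736.
\item[] Lee, D., Pernice, F., Rajaraman, A., and Zadik, I. (2025). The
fundamental limits of recovering planted subgraphs. Preprint.
\item[] Leung, G. and Barron, A.R. (2006). Information theory and mixing
least-squares regressions. {\sl IEEE Trans. Inform. Th. \textbf{52}},
3396--3410.
\item[] Niles-Weed, J. and Zadik, I. (2020). The all-or-nothing phenomenon in
sparse tensor PCA. {\sl Adv. Neur. Info. Proc. Sys. \textbf{33}}.
\item[] Verzelen, N., Fromont, M., Lerasle, M., and Reynaud-Bouret, P. (2023).
Optimal change-point detection and localization.
{\sl Ann. Statist. \textbf{51}}, 1586--1610.
\item[] Yao, Y.-C. (1984). Estimation of a noisy discrete-time step function:
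Bayes and empirical Bayes approaches. {\sl Ann. Statist. \textbf{12}},
1434--1447.
\item[] Zhang, N.R. and Siegmund, D.O. (2007). A modified Bayes information
criterion with applications to the analysis of comparative genomic
hybridization data. {\sl Biometrics \textbf{63}}, 22--32.
\end{description}

\end{document}
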